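\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\ob}{\overline{\omega}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Constructive null control of semilinear heat systems\\ at the optimal exponential cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider heat systems $\partial_ty-\Delta y+g(x,t,y)=f1_\omega$ with any number of components, all of them controlled. The domain $\Omega\subset\R^d$ is smooth, bounded and connected, the boundary condition is of Dirichlet type, and $\omega\subset\subset\Omega$ is smooth. When $g$ is $K$-Lipschitz in $y$ and vanishes at $y=0$, null controls of cost $\exp(CK^{2/3})$ are known to exist. We determine the best constant $C$ for this class. For fixed time and $K\to\infty$, the worst cost is $\exp((\Lambda+o(1))K^{2/3})$, where $\Lambda=\max|\Phi|$ and $\Phi$ is the viscosity solution of
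$$8\big(D^2\Phi\,\nabla\Phi\cdot\nabla\Phi+|\nabla\Phi|^2\lambda_{\min}(D^2\Phi)\big)=1\ \text{ in }\Omega\setminus\ob,\qquad \Phi=0\ \text{ on }\ob,\qquad\partial_\nu\Phi=0\ \text{ on }\partial\Omega.$$
The upper bound is uniform in the number of components. The lower bound with $\Lambda-\eps$ is reached by linear systems whose size depends on $\eps$ but not on $K$. We then prove that a Banach iteration produces controls at this optimal exponential cost. This rests on a converse to the Carleman method: an observability inequality that is uniform over matrix potentials of all sizes and of norm at most $K$ always comes from a Carleman estimate, with an arbitrarily small loss in the constant. The weight is obtained by convex duality and is not in closed form.
\end{abstract}

\textbf{AMS Classifications:} 93B05, 93B07, 35K58, 35D40.

\textbf{Keywords:} Semilinear heat systems, Cost of null controls, Carleman weights, Viscosity solutions.

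\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set and $\omega\subset\subset\Omega$ a non-empty open set, both with $C^\infty$ boundary. For $T>0$ we write $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. The object of this work is the system of $N\ge1$ equations
\begin{equation}\label{NL}
\left\{\begin{aligned}
&\partial_ty-\Delta y+g(x,t,y)=f1_\omega\quad\text{in }Q_T,\\
&y=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=u_0\ \text{ in }\Omega,
\end{aligned}\right.
\end{equation}
with $u_0\in L^2(\Omega)^N$ and $f\in L^2(q_T)^N$. The measurable function $g:Q_T\times\R^N\to\R^N$ satisfies
\begin{enumerate}[label=$\bf(H_K)$,leftmargin=1.5cm]
\item\label{HK} $g(x,t,0)=0$ and $|g(x,t,r)-g(x,t,r')|\le K|r-r'|$ for all $(x,t)\in Q_T$ and $r,r'\in\R^N$.
\end{enumerate}
A \emph{null control} is a function $f$ for which $y(\cdot,T)=0$. The \emph{cost} of \eqref{NL} is the infimum of the constants $C$ such that every $u_0$ has a null control with $\|f\|_{L^2(q_T)}\le C\|u_0\|_2$. If $g(x,t,r)=A(x,t)r$, the cost is, by duality, the best constant in the inequality
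\begin{equation}\label{obs}
\|p(0)\|_2\le C\|p\|_{L^2(q_T)}\qquad\text{whenever}\quad-\partial_tp-\Delta p+A^\top p=0\ \text{ in }Q_T,\quad p=0\ \text{ on }\Sigma_T.
\end{equation}
Let $C_N(K,T)$ be the supremum of these constants over all measurable $N\times N$ matrices with $|A(x,t)|\le K$, and let $C_\infty(K,T):=\sup_NC_N(K,T)$. The following bound is due to Fern\'andez-Cara and Zuazua for $N=1$, and is stated for systems by Duyckaerts, Zhang and Zuazua.

\begin{theorem}[\cite{FCZlin,DZZ}]\label{known}
There is $C=C(\Omega,\omega,N)$ such that
$$C_N(K,T)\le\exp\big(C(1+T^{-1}+TK+K^{2/3})\big)\qquad\forall K,T>0.$$
\end{theorem}

Acting only during a time $K^{-1/2}$ gives a cost $\exp(CK^{2/3})$ for fixed $T$ and large $K$. This is the origin of the growth $|r|\ln^{3/2}|r|$ allowed for scalar nonlinearities in \cite{FCZ}. Using Meshkov's example \cite{Mesh}, it is shown in \cite{DZZ} that the exponent $2/3$ in Theorem \ref{known} cannot be lowered when $d$ is even and $N\ge2$; the case $d=1$ is left open there. As explained in \cite[Section 1.2]{LB}, a recent example of Frank and Ivanisvili gives the same conclusion for $N=1$ and $d\ge3$. These results concern the exponent and do not identify the constant in front of $K^{2/3}$. For scalar nonlinearities proportional to $r\ln^p(2+|r|)$, the restriction $p<3/2$ has recently been removed, for $p<2$ in \cite{LB} and for $p=2$ in \cite{CEM}, by using their particular form.

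The controls of \cite{FCZ} come from Kakutani's theorem. Lemoine and M\"unch \cite{LM} obtained controls, for $d=N=1$, as limits of a least-squares algorithm, assuming that $g'$ is H\"older continuous and that $|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|)$ with $\beta$ small. They also noticed that, for Lipschitz $g$, the simpler scheme
\begin{equation}\label{picard}
\left\{\begin{aligned}
&\partial_ty_{k+1}-\Delta y_{k+1}=f_{k+1}1_\omega-g(x,t,y_k)\quad\text{in }Q_T,\\
&y_{k+1}=0\ \text{ on }\Sigma_T,\qquad y_{k+1}(\cdot,0)=u_0,\qquad y_{k+1}(\cdot,T)=0
\end{aligned}\right.
\end{equation}
is contracting if $(y_{k+1},f_{k+1})$ minimizes a norm built on a Carleman weight with a large parameter. This mechanism is developed in \cite{ELM} for heat equations, in \cite{HLP} for stochastic ones and in \cite{ZL} for Schr\"odinger equations. In all these works the weight is chosen by hand, and the resulting constants have no reason to be optimal. Two questions remain. What is the true cost? Does a convergent iteration have to pay more than the best control?

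We answer both for the class \ref{HK}, with $N$ arbitrary. For $q\in\R^d$ and a symmetric matrix $X$ with least eigenvalue $\lambda_{\min}(X)$, set
$$\F(q,X):=8\big(Xq\cdot q+|q|^2\lambda_{\min}(X)\big),\qquad\F[\psi]:=\F(\nabla\psi,D^2\psi).$$
We show that the problem
\begin{equation}\label{PDE}
\F[\Phi]=1\ \text{ in }\Omega\setminus\ob,\qquad\Phi=0\ \text{ on }\ob,\qquad\partial_\nu\Phi=0\ \text{ on }\partial\Omega
\end{equation}
has a unique viscosity solution and that, for every $T>0$,
$$\lim_{K\to\infty}K^{-2/3}\ln C_\infty(K,T)=\Lambda:=\max_{\Ob}|\Phi|.$$
For $\Omega=(0,1)$ and $\omega=(a,b)$, this gives $\Lambda=(9\ell^2/32)^{2/3}$ with $\ell=\max(a,1-b)$. The value $\Lambda$ is approached by systems of fixed size. Hence, for $N$ large enough, the exponent $2/3$ is optimal at fixed time in every dimension, including $d=1$. We then show that, with a suitable weight, the scheme \eqref{picard} converges geometrically to a null control of \eqref{NL} of norm at most $\exp((\Lambda+\eps)K^{2/3})\|u_0\|_2$, for $K$ large. To our knowledge, the above limit had not been identified in any geometry. For $N=1$ we prove only the upper bound.

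Several ingredients are classical. Testing a Carleman inequality on Gaussian packets goes back to H\"ormander \cite[Chapter VIII]{Hor}, and passing from one decaying mode to the next is Meshkov's idea \cite{Mesh}. Viscosity solutions describe exponential asymptotics in the work of Evans and Ishii \cite{EI} and of Barles and Perthame \cite{BP}. Our separation argument is akin to the lossless S-procedure of robust control \cite{MT} and to Rubio de Francia's equivalence between vector-valued and weighted inequalities \cite{RdF}.

Section \ref{sec2} computes the limit (Theorem \ref{th_obs}); that proof uses only local Carleman estimates and yields no global weight. Section \ref{sec3} recovers a global weight from the observability inequality itself (Theorem \ref{th_weight}). Section \ref{sec4} proves the convergence of \eqref{picard} at the optimal cost (Theorem \ref{th_main}) and treats the superlinear growth of \cite{LM} in dimension one. Comments and open questions are in Sections \ref{sec5} and \ref{sec6}.

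\paragraph{Notations.} We write $|\cdot|$ for Euclidean norms and the associated operator norms, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The dot product on $\C^d$ is bilinear. We set $L:=\partial_t-\Delta$, $L^\star:=-\partial_t-\Delta$ and $\delta(x):=\operatorname{dist}(x,\partial\Omega)$. The outward normal is $\nu$, and $B_r(x)$ is the intersection of $\Ob$ with the closed ball of center $x$ and radius $r$. In Section \ref{sec2},
$$h:=K^{-2/3},$$
$o(1)$ is a quantity tending to $0$ with $h$, uniformly in $(x,t)$, and $C,c>0$ do not depend on $h$.

\section{The exact observability constant for a linearized heat system}\label{sec2}

We understand \eqref{PDE} in the usual viscosity sense \cite[Section 7]{CIL}. Local extrema are relative to $\Ob$.

\begin{defi}\label{def_visc}
Let $O$ be relatively open in $\Ob$. A bounded upper semicontinuous function $u:\Ob\to\R$ is a \emph{subsolution} in $O$ if, for every $\psi\in C^\infty(\R^d)$ and every local maximum point $x\in O$ of $u-\psi$,
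$$\F[\psi](x)\ge1,\qquad\text{or}\qquad x\in\partial\Omega\ \text{ and }\ \partial_\nu\psi(x)\le0.$$
A bounded lower semicontinuous function $v$ is a \emph{supersolution} in $O$ if, at every local minimum point $x\in O$ of $v-\psi$,
$$\F[\psi](x)\le1,\qquad\text{or}\qquad x\in\partial\Omega\ \text{ and }\ \partial_\nu\psi(x)\ge0.$$
A \emph{solution} of \eqref{PDE} is a function of $C(\Ob)$ which vanishes on $\ob$ and is both a subsolution and a supersolution in $\Ob\setminus\ob$.
\end{defi}

\begin{theorem}\label{th_obs}
Problem \eqref{PDE} has a unique solution $\Phi$. It satisfies $\Phi\le0$ and $\Lambda:=-\min\Phi>0$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item for every $\lambda>\Lambda$ there is $K_0=K_0(\Omega,\omega,\lambda)$ such that $C_\infty(K,T)\le\exp(\lambda K^{2/3})$ for all $K\ge K_0$ and $T\ge4K^{-1/2}$;
\item for every $\lambda<\Lambda$ there is $N=N(\Omega,\omega,\lambda)$ such that, for every $T>0$, $C_N(K,T)\ge\exp(\lambda K^{2/3})$ for all $K$ large enough.
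\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{A comparison principle}

The function $\F(q,X)$ is nondecreasing in $X$. Hence a $C^2$ function with $\F[u]\ge1$ and $\partial_\nu u\le0$ is a subsolution, and the reverse inequalities give a supersolution. If $\Theta'>0$ and $\Theta''\ge0$, the chain rule gives
\begin{equation}\label{chain}
\F[\Theta(\psi)]\ge\Theta'(\psi)^3\,\F[\psi]+8\,\Theta''(\psi)\,\Theta'(\psi)^2\,|\nabla\psi|^4.
\end{equation}
By \cite[Lemma 1.1]{FI} there is $\eta_0\in C^2(\Ob)$, positive in $\Omega$, zero on $\partial\Omega$, and without critical points in $\Ob\setminus\omega$. By \eqref{chain}, for $a$ large,
\begin{equation}\label{usub}
\underline u:=e^{a\eta_0}-\max e^{a\eta_0}\quad\text{is a nonpositive subsolution in }\Ob\setminus\ob.
\end{equation}

\begin{lemma}\label{comparison}
(i) Let $u$ be a subsolution and $v$ a supersolution in $\Ob\setminus\ob$, with $u\le0\le v$ on $\ob$. Then $u\le v$ on $\Ob$.

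(ii) If $v$ is a supersolution in $\Ob$ and $v\ge0$ on $\omega$, then $v\ge0$ on $\ob$.
\end{lemma}

\begin{proof}
(i) Suppose that $\max(u-v)>0$. For $a>0$ small, the function $\tilde u:=(1+a)u+a^2u^2$ is upper semicontinuous, is nonpositive on $\ob$, and satisfies $\max(\tilde u-v)>0$. By \eqref{chain}, it satisfies Definition \ref{def_visc} with $\F[\psi]\ge1$ improved to
\begin{equation}\label{strict}
\F[\psi]\ge1+c+c|\nabla\psi|^4,\qquad c>0.
\end{equation}

We double the variables with a penalization of the type used for Neumann problems in \cite{Barles}. There is $C_1$ such that $(x-x')\cdot\nu(x)\ge-C_1|x-x'|^2$ for $x\in\partial\Omega$ and $x'\in\Ob$. Take $b\in C^\infty(\R^d)$ with $\partial_\nu b>4C_1$ on $\partial\Omega$ and set
$$\Psi(x,x'):=n\,e^{b(x)+b(x')}|x-x'|^4.$$
For $x\ne x'$ in $\Ob$ we then have
\begin{equation}\label{normal}
\nabla_x\Psi\cdot\nu(x)>0\ \text{ if }x\in\partial\Omega,\qquad\nabla_{x'}\Psi\cdot\nu(x')>0\ \text{ if }x'\in\partial\Omega.
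\end{equation}
Let $(x_n,x_n')$ maximize $\tilde u(x)-v(x')-\Psi(x,x')$ on $\Ob\times\Ob$, and put $r_n:=|x_n-x_n'|$. As $n\to\infty$, $nr_n^4\to0$ and the limit points of $x_n$ maximize $\tilde u-v$ (see \cite[Proposition 3.7]{CIL}). Thus $x_n,x_n'\notin\ob$ for $n$ large.

We claim that $r_n>0$. Otherwise $\tilde u(x)\le\tilde u(x_n)+O(|x-x_n|^4)$. If $x_n\in\Omega$, this contradicts \eqref{strict}, because $\F(0,X)=0$. If $x_n\in\partial\Omega$, let $\psi_\eps(x):=|x-x_n|^2-\eps\delta(x)$ and let $z_\eps$ maximize $\tilde u-\psi_\eps$ on a small fixed ball around $x_n$. Then
$$\tfrac12|z_\eps-x_n|^2\le\eps\,\delta(z_\eps)\le\eps|z_\eps-x_n|.$$
So $|z_\eps-x_n|\le2\eps$. Moreover, either $z_\eps\in\Omega$, or $z_\eps=x_n$ and $\partial_\nu\psi_\eps(z_\eps)=\eps>0$. In both cases $\F[\psi_\eps](z_\eps)\ge1$. This is false for $\eps$ small, since $\nabla\psi_\eps(z_\eps)=O(\eps)$. The claim follows.

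Put $q:=\nabla_x\Psi$ and $q':=-\nabla_{x'}\Psi$ at $(x_n,x_n')$. Both have the form
$$n\,e^{b(x_n)+b(x_n')}\big(4r_n^2(x_n-x_n')+O(r_n^4)\big).$$
Hence they are nonzero, $|q|/|q'|\to1$, and $q/|q|-q'/|q'|=O(r_n)$. The theorem of sums \cite[Theorem 3.2]{CIL} provides $X$ and $X'$ such that $(q,X)$ lies in the closed superjet of $\tilde u$ at $x_n$, $(q',X')$ lies in the closed subjet of $v$ at $x_n'$, and
$$Xe\cdot e-X'e'\cdot e'\le Cn\big(r_n^2|e-e'|^2+r_n^4\big)\qquad\text{for all unit vectors }e,e'.$$
We use this first with $(e,e')=(q/|q|,q'/|q'|)$, then with $e=e'$ an eigenvector for $\lambda_{\min}(X')$, and get
$$\frac{\F(q,X)}{|q|^2}-\frac{\F(q',X')}{|q'|^2}\le Cnr_n^4\longrightarrow0.$$
The boundary alternatives of Definition \ref{def_visc} are excluded by \eqref{normal}. By \eqref{strict}, the left hand side is therefore at least
$$\big(1+c-|q|^2/|q'|^2\big)|q|^{-2}+c|q|^2,$$
which exceeds $c$ for $n$ large. This is a contradiction.

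(ii) Let $x_0\in\partial\omega$. Choose an open ball $\{|x-z|<r\}\subset\omega$ with $|x_0-z|=r$, so small that $\{|x-z|\le2r\}\subset\Omega$. For $r/2<r'<r$, consider $\psi(x):=a(|x-z|^{-1}-1/r')$ on the annulus $r'\le|x-z|\le2r$. We have $\psi=0\le v$ on the inner sphere. For $a$ large, independently of $r'$, we also have $\psi\le-a/(2r)\le v$ on the outer sphere and $\F[\psi]\ge8a^3|x-z|^{-7}>1$. Thus $v-\psi$ has no interior minimum, and $v(x_0)\ge a(1/r-1/r')$. It remains to let $r'\to r$.
\end{proof}

\subsection{Adjoint states with a prescribed exponential profile}

\begin{defi}\label{def_real}
Let $V$ be $\Ob$ or a set $B_r(x_0)$. A function $\sigma\in C(V)$ is \emph{realizable} on $V$ if there exist an integer $N$, a constant $\gamma<1$ and, for every small $h$, a smooth function $p=p_h:V\times\R\to\C^N$ such that
$$|L^\star p|\le\gamma K|p|,\qquad|p|=\delta\,e^{-(\sigma+o(1))/h},\qquad|\nabla p|+|D^2p|\le e^{-(\sigma+o(1))/h}.$$
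\end{defi}

The first Dirichlet eigenfunction is comparable to $\delta$, so it realizes $\sigma=0$. Adding a constant preserves realizability. If $p$ and $p'$ realize $\sigma$ and $\sigma'$, then the juxtaposition $(p,p')$ realizes $\min(\sigma,\sigma')$.

\begin{lemma}\label{local}
Let $x_0\in\Ob$ and $\psi\in C^\infty(\R^d)$. Assume that $\nabla\psi(x_0)=0$ or $0<\F[\psi](x_0)<1$. If $x_0\in\partial\Omega$, assume also that $\partial_\nu\psi(x_0)>0$. Then $\psi$ is realizable on $B_r(x_0)$ for $r$ small.
\end{lemma}

\begin{proof}
\emph{Step 1: the shape of a packet.} Put $q:=\nabla\psi(x_0)$ and $H:=D^2\psi(x_0)$, and let $e$ be a unit eigenvector for $\lambda_{\min}(H)$. For $z\in\R^d$ and $v=v(Y)$, $Y\in\R^d$, set
$$\xi_z:=|\nabla\psi(z)|\,e,\qquad\zeta_z:=i\xi_z-\nabla\psi(z),\qquad\mathcal D_zv:=\zeta_z\cdot\big(\nabla v-v\,D^2\psi(z)Y\big).$$
We omit the index when $z=x_0$. We claim that there is $v\in C_c^\infty(\R^d;\C)$ with
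\begin{equation}\label{profile}
2\|\mathcal Dv\|_{L^2(\R^d)}<\|v\|_{L^2(\R^d)}.
\end{equation}
If $q=0$, then $\mathcal D=0$ and there is nothing to prove. Otherwise $\mathcal D^*v=-\bar\zeta\cdot(\nabla v+vHY)$ and
$$\mathcal D^*\mathcal D-\mathcal D\mathcal D^*=2(Hq\cdot q+H\xi\cdot\xi)=\tfrac14\F[\psi](x_0)<\tfrac14.$$
It is therefore enough to find a Gaussian with $\mathcal D^*v=0$ and to truncate it.

Let $a:=\F[\psi](x_0)/(16|q|^2)>0$ and $E:=H-aI$, so that $Eq\cdot q+E\xi\cdot\xi=0$. If $q$ and $\xi$ are independent, this identity is exactly the condition for the existence of a real symmetric matrix $Z$ with $Zq=E\xi$ and $Z\xi=-Eq$. If they are dependent, then $Eq=E\xi=0$ and we take $Z=0$. In both cases $(aI+iZ-H)(q+i\xi)=0$. Hence $v=\exp(-\frac12(aI+iZ)Y\cdot Y)$ satisfies $\mathcal D^*v=0$.

\emph{Step 2: a lattice of packets.} With $Y=(x-z)/\sqrt h$, define
$$p_z(x,t):=\mathcal E_z(x,t)\,v(Y),\qquad\mathcal E_z:=\exp\Big(\frac{2it\,\xi_z\cdot\nabla\psi(z)}{h^2}+\frac{i\xi_z\cdot x-\psi(x)}h\Big).$$
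We have $\zeta_z\cdot\zeta_z=-2i\xi_z\cdot\nabla\psi(z)$, so the terms of order $h^{-2}$ in $L^\star p_z$ cancel. Since $\nabla\psi(x)=\nabla\psi(z)+\sqrt h\,D^2\psi(z)Y+O(h)$, we obtain
$$L^\star p_z=-2h^{-3/2}\,\mathcal E_z\,\big(\mathcal D_zv(Y)+O(\sqrt h)\big),$$
with a remainder that vanishes for $Y\notin\operatorname{supp}v$.

Fix an integer $m$ and let $z$ run over the points $\sqrt h\,j/m$, $j\in\mathbb Z^d$, such that $|z-x_0|\le2r$. We compare Riemann sums with integrals and use $\mathcal D_zv=\mathcal Dv+O(r)$. For $|x-x_0|\le r$ and $h$ small, this gives
\begin{align*}
\sum_z|p_z|^2&=m^de^{-2\psi/h}\big(\|v\|^2_{L^2}+O(m^{-1})\big),\\
\sum_z|L^\star p_z|^2&=K^2m^de^{-2\psi/h}\big(4\|\mathcal Dv\|_{L^2}^2+O(m^{-1}+r+\sqrt h)\big).
\end{align*}
Take an integer $m'>m\operatorname{diam}(\operatorname{supp}v)$. Packets whose indices $j$ are distinct and congruent modulo $m'$ have disjoint supports, and we add them to form one component. This defines a function $p^{\rm i}$ with $(m')^d$ components. By \eqref{profile}, for $m$ large and $r,h$ small,
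\begin{equation}\label{pint}
|L^\star p^{\rm i}|\le\gamma K|p^{\rm i}|\ \text{ with }\gamma<1,\qquad c\,e^{-\psi/h}\le|p^{\rm i}|\le Ce^{-\psi/h}.
\end{equation}
Each space derivative costs at most a factor $C/h$. This proves the lemma when $x_0\in\Omega$.

\emph{Step 3: a boundary layer.} Let now $x_0\in\partial\Omega$ and $b:=\partial_\nu\psi(x_0)>0$. We use normal coordinates $x=x'-n\nu(x')$, with $x'\in\partial\Omega$ and $n=\delta(x)$. Then $\Delta=\partial_n^2+(\Delta\delta)\partial_n+\Delta_n$, where $\Delta_n$ is the Laplace--Beltrami operator of the level set $\{\delta=n\}$. Let $\psi_0$ be the restriction of $\psi$ to $\partial\Omega$ and $\nabla'\psi_0$ its tangential gradient. For $r$ small,
\begin{equation}\label{slope}
0.9\,bn\le\psi_0(x')-\psi(x)\le1.1\,bn\qquad\text{on }B_r(x_0).
\end{equation}
Set $\tau_0:=b^2/50$, and let $\mu(x')$ be the square root of $-i\tau_0-|\nabla'\psi_0(x')|^2$ with positive real part. It is smooth, and $0<\operatorname{Re}\mu\le\sqrt{\tau_0/2}=b/10$. Let $a_0>0$ solve $2\partial_na_0+(\Delta\delta)a_0=0$ with $a_0=1$ on $\partial\Omega$, and put
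$$p^{\rm b}:=a_0\,e^{i\tau_0t/h^2}\,e^{-\psi_0(x')/h}\,\sinh\big(\mu(x')n/h\big).$$
The modulus of $\sinh(\mu n/h)$ is comparable to $\min(n/h,1)\,e^{n\operatorname{Re}\mu/h}$. Its tangential derivatives of order $j\le2$ are thus at most $C(1+n/h)^j$ times this modulus. In $L^\star p^{\rm b}$, the choice of $a_0$ removes the first normal derivative of the hyperbolic sine, and the choice of $\mu$ cancels the coefficient of $h^{-2}$ up to $O(n)$. With $n_1:=h^{3/4}$, it follows that
\begin{equation}\label{pbd}
|L^\star p^{\rm b}|\le C(h^{-1}+nh^{-2})|p^{\rm b}|\le Ch^{1/4}K|p^{\rm b}|\qquad\text{for }n\le2n_1.
\end{equation}
Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $s:=bn_1/h=bh^{-1/4}$, define
$$p:=\Big(\chi_0(n/n_1)\,p^{\rm b},\ \big(1-\chi_0(8n/n_1)\big)\,e^{-s/2}p^{\rm i}\Big).$$
The cut-offs create errors in two zones, which we estimate with \eqref{slope}.
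\begin{itemize}
\item For $n_1/8\le n\le n_1/4$, the error is at most $h^{-C}e^{-s/5}e^{-\psi_0/h}$, while the first block of $p$ has modulus at least $c\,e^{-\psi_0/h}$.
\item For $n_1\le n\le2n_1$, the error is at most $h^{-C}e^{s/5}e^{-\psi_0/h}$, while the second block has modulus at least $c\,e^{2s/5}e^{-\psi_0/h}$.
\end{itemize}
Both errors are $o(1)|p|$. Together with \eqref{pint} and \eqref{pbd}, this gives $|L^\star p|\le(\gamma+o(1))K|p|$. Finally, $e^{Cs}$ and all powers of $h$ are of the form $e^{o(1)/h}$. Hence $p$ and its derivatives have the size required in Definition \ref{def_real}.
\end{proof}

We now patch these local solutions together by Perron's method. Let $\mathcal U$ be the set of nonpositive functions which vanish on $\ob$, are supersolutions in $\Ob$, and are realizable on $\Ob$. This set contains $0$ and is stable under finite minima.

\begin{prop}\label{perron}
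The function $\Phi:=\inf_{\sigma\in\mathcal U}\sigma$ is the unique solution of \eqref{PDE}.
\end{prop}

\begin{proof}
By \eqref{usub} and Lemma \ref{comparison}, $\underline u\le\Phi\le0$. As an infimum of continuous functions, $\Phi$ is upper semicontinuous.

Suppose that $\Phi$ is not a subsolution in $\Ob\setminus\ob$. Then some $\Phi-\psi$ has a local maximum, equal to $0$, at a point $x_0\notin\ob$, with $\F[\psi](x_0)<1$, and with $\partial_\nu\psi(x_0)>0$ if $x_0\in\partial\Omega$. Adding $a|x-x_0|^2$ to $\psi$ increases $\F[\psi](x_0)$ by $16a|\nabla\psi(x_0)|^2$. For a suitable $a>0$, the maximum becomes strict and Lemma \ref{local} applies.

Fix $r$ so small that $B_r(x_0)$ does not meet $\ob$, that $\psi$ is realizable on $B_r(x_0)$, and that $\F[\psi]<1$ on $B_r(x_0)$ and $\partial_\nu\psi>0$ on $B_r(x_0)\cap\partial\Omega$. For some $\eps>0$ we have $\Phi<\psi-\eps$ on the compact set
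$$V:=\{x\in\Ob:\ r/2\le|x-x_0|\le r\}.$$
By compactness and stability under finite minima, there is $\sigma\in\mathcal U$ with $\sigma<\psi-\eps$ on $V$. Define $\sigma':=\min(\sigma,\psi-\eps)$ on $B_r(x_0)$ and $\sigma':=\sigma$ elsewhere. This is a continuous nonpositive supersolution in $\Ob$, and it vanishes on $\ob$.

Let us check that $\sigma'$ is realizable. Let $p$ realize $\sigma$, and let $p'$ realize $\psi-\eps$ on $B_r(x_0)$. Take a smooth function $\chi:\Ob\to[0,1]$, equal to $1$ on $B_{r/2}(x_0)$, supported in $\{|x-x_0|<r\}$, and such that $\partial_\nu\chi=0$ on $\partial\Omega$. The commutator
$$R:=2\nabla\chi\cdot\nabla p'+(\Delta\chi)p'$$
is supported in $V$, vanishes on $\partial\Omega$, and satisfies $|R|+|\nabla R|\le e^{-(\psi-\eps+o(1))/h}$. Using the mean value theorem where $\delta\le h$, we get $|R|\le\delta\,e^{-(\psi-\eps+o(1))/h}$. Since $\sigma<\psi-\eps$ on $V$, this gives $|R|\le o(1)|p|$. Therefore $(p,\chi p')$ realizes $\sigma'$.

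Thus $\sigma'\in\mathcal U$ and $\sigma'(x_0)\le\Phi(x_0)-\eps$, which is absurd. Hence $\Phi$ is a subsolution.

The lower semicontinuous envelope $\Phi_*$ of an infimum of supersolutions in $\Ob$ is a supersolution in $\Ob$ (see \cite[Lemma 4.2 and Section 7]{CIL}). It vanishes on $\omega$. Both parts of Lemma \ref{comparison} then give $\Phi\le\Phi_*$. So $\Phi$ is continuous and solves \eqref{PDE}. Uniqueness follows from Lemma \ref{comparison}(i).
\end{proof}

\subsection{The observability inequality}

Set $\tau:=K^{-1/2}=h^{3/4}$. In this subsection, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega\times(0,\tau))$, and $\|\cdot\|_V$ to $L^2(V\times(0,\tau))$. Given a constant $b_0>0$, let
$$\theta(t):=\frac{b_0}h\Big(\frac{2t}\tau-1\Big)^2,\qquad L_\theta:=\partial_t+\theta'(t)-\Delta.$$
On $(0,\tau)$ we have $\theta'=O(h^{-7/4})$ and $\theta''=O(h^{-5/2})$. We first need a local Carleman estimate with the sharp constant.

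\begin{lemma}\label{carleman}
Let $x_0\in\Ob$ and $\psi\in C^\infty(\R^d)$ satisfy $\F[\psi](x_0)>1$. If $x_0\in\partial\Omega$, assume also that $\partial_\nu\psi(x_0)<0$. There are $r>0$ and $\gamma>1$ such that, for $h$ small,
$$\|e^{\psi/h}L_\theta W\|\ge\gamma K\|e^{\psi/h}W\|$$
for every $W\in H^1(0,\tau;L^2(\Omega))\cap L^2(0,\tau;H^2\cap H^1_0(\Omega))$ with compact support in $B_r(x_0)\times(0,\tau)$.
\end{lemma}

\begin{proof}
Choose $m\in\R$, $\gamma_1>1$ and $r>0$ such that, on $B_r(x_0)$,
$$D^2\psi\ge mI,\qquad8\big(D^2\psi\nabla\psi\cdot\nabla\psi+m|\nabla\psi|^2\big)\ge\gamma_1,$$
and such that $\partial_\nu\psi\le0$ on $B_r(x_0)\cap\partial\Omega$. With $v:=e^{\psi/h}W$, we have $e^{\psi/h}L_\theta W=\mathcal Sv+\mathcal Av$, where
$$\mathcal S:=-\Delta-h^{-2}|\nabla\psi|^2+\theta',\qquad\mathcal A:=\partial_t+2h^{-1}\nabla\psi\cdot\nabla+h^{-1}\Delta\psi.$$
Integration by parts gives
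$$\langle\mathcal Sv,\mathcal Av\rangle=\iint\Big[\frac2hD^2\psi\nabla v\cdot\nabla v+\Big(\frac2{h^3}D^2\psi\nabla\psi\cdot\nabla\psi-\frac{\Delta^2\psi}{2h}-\frac{\theta''}2\Big)v^2\Big]-\frac1h\int_0^\tau\!\!\int_{\partial\Omega}\partial_\nu\psi\,|\partial_\nu v|^2.$$
The boundary contribution is nonnegative. Moreover $\|\nabla v\|^2=\langle\mathcal Sv,v\rangle+\iint(h^{-2}|\nabla\psi|^2-\theta')v^2$. Hence
$$4\langle\mathcal Sv,\mathcal Av\rangle\ge(\gamma_1-o(1))h^{-3}\|v\|^2-8|m|h^{-1}\|\mathcal Sv\|\,\|v\|.$$
Put $X_\pm:=\|\mathcal Sv\pm\mathcal Av\|$. Then $X_+^2-X_-^2=4\langle\mathcal Sv,\mathcal Av\rangle$ and $2\|\mathcal Sv\|\le X_++X_-$. By Young's inequality,
$$8|m|h^{-1}\|\mathcal Sv\|\,\|v\|\le\sqrt h\,(X_+^2+X_-^2)+8m^2h^{-5/2}\|v\|^2.$$
We conclude that $(1+\sqrt h)X_+^2\ge(\gamma_1-o(1))K^2\|v\|^2$.
\end{proof}

Summing over the components extends the lemma to $\R^N$-valued functions, uniformly in $N$.

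\begin{lemma}\label{interp}
Let $\lambda>\Lambda:=-\min\Phi$ and $b>0$. For $K$ large enough, independently of $N$, every $\R^N$-valued weak solution of $|Lu|\le K|u|$ in $\Omega\times(0,\tau)$ with Dirichlet boundary conditions satisfies
\begin{equation}\label{eq_interp}
\|u(\tau)\|_2\le e^{\lambda/h}\|u\|_\omega+e^{-b/h}\|u(0)\|_2.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq_interp} fails along a sequence $K\to\infty$, with $u$ and $N$ depending on $K$. All limits below are taken along this sequence.

\emph{Step 1: localization in time.} Take $b_0:=4(b+\lambda)$. Let $\eta\in C_c^\infty(0,\tau)$ satisfy $0\le\eta\le1$, $\eta=1$ on $[\tau/4,3\tau/4]$ and $|\eta'|\le C/\tau$. Set $U:=\eta e^{-\theta}u$ and $R:=\eta'e^{-\theta}u$, and normalize $u$ so that $\|U\|=1$. Then
\begin{equation}\label{eqU}
|L_\theta U|\le K|U|+|R|.
\end{equation}
The energy estimate gives $\|u(t)\|_2\le e^{K\tau}\|u(t')\|_2$ for $t'\le t$, and $K\tau=o(1)/h$. Since $\theta\le b_0$ on an interval of length $\tau\sqrt h$ centered at $\tau/2$, we deduce that $\|u(\tau)\|_2\le e^{o(1)/h}$. The failure of \eqref{eq_interp} then yields $\|u\|_\omega\le e^{-(\lambda+o(1))/h}$ and $\|u(0)\|_2\le e^{(b+o(1))/h}$. As $\theta\ge(b+\lambda)/h$ on the support of $\eta'$, we obtain
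\begin{equation}\label{small}
\|U\|_\omega+\|R\|\le e^{-(\lambda+o(1))/h}.
\end{equation}

\emph{Step 2: the limit profile.} For $x\in\Ob$, define
$$\sigma(x):=\min\Big\{\lambda,\ \sup_{r>0}\,\liminf\big(-h\ln\|U\|_{B_r(x)}\big)\Big\}.$$
This function is lower semicontinuous, takes values in $[0,\lambda]$, and equals $\lambda$ on $\omega$. It vanishes at some point: otherwise a finite covering of $\Ob$ would give $\|U\|\to0$.

Multiplying $L_\theta U$ by $\chi^2U$, where $\chi$ is a cut-off in space, and using \eqref{eqU}, we get the Caccioppoli inequality
$$\|\nabla U\|_{B_r(x)}\le C_rh^{-1}\|U\|_{B_{2r}(x)}+C\|R\|.$$
With \eqref{small}, a finite covering then shows that, for $V\subset\Ob$ compact and $\psi$ continuous,
\begin{equation}\label{lap1}
\limsup h\ln\big(\|e^{\psi/h}U\|_V+\|e^{\psi/h}\nabla U\|_V\big)\le\max_V(\psi-\sigma).
\end{equation}
Conversely, if $\sigma(x)<\lambda$, the definition of $\sigma$ gives, for every $r>0$,
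\begin{equation}\label{lap2}
\limsup h\ln\|e^{\psi/h}U\|_{B_r(x)}\ge\psi(x)-\sigma(x).
\end{equation}

\emph{Step 3: $\sigma$ is a supersolution in $\Ob$.} If not, some $\sigma-\psi$ has a local minimum at a point $x_0$ where the assumptions of Lemma \ref{carleman} hold. Subtracting $|x-x_0|^4$ from $\psi$, we may assume that the minimum is strict.

If $\sigma(x_0)=\lambda$, then $\psi$ has a local maximum at $x_0$. This forces $\nabla\psi(x_0)=0$ when $x_0\in\Omega$, and $\partial_\nu\psi(x_0)\ge0$ when $x_0\in\partial\Omega$. Both are excluded, so $\sigma(x_0)<\lambda$.

Let $V:=\{x\in\Ob:\ r/2\le|x-x_0|\le r\}$. For $r$ small, Lemma \ref{carleman} applies on $B_r(x_0)$ and
\begin{equation}\label{gap}
\max\Big\{\max_{B_r(x_0)}\psi-\lambda,\ \max_V(\psi-\sigma)\Big\}<\psi(x_0)-\sigma(x_0).
\end{equation}
Let $\chi$ be a cut-off equal to $1$ on $B_{r/2}(x_0)$ and supported in $B_r(x_0)$. Lemma \ref{carleman} applied to $\chi U$, together with \eqref{eqU}, gives
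$$(\gamma-1)K\|e^{\psi/h}\chi U\|\le\|e^{\psi/h}\chi R\|+C\big(\|e^{\psi/h}U\|_V+\|e^{\psi/h}\nabla U\|_V\big).$$
In view of \eqref{small}, \eqref{lap1} and \eqref{lap2}, this contradicts \eqref{gap}.

\emph{Step 4: conclusion.} The supersolution $\sigma-\lambda$ vanishes on $\omega$, so Lemma \ref{comparison} gives $\Phi\le\sigma-\lambda$. At a zero of $\sigma$ we find $-\Lambda\le-\lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_obs}]
Existence, uniqueness and the sign of $\Phi$ come from Proposition \ref{perron}. The zero function is not a subsolution, so $\Lambda>0$.

(i) Let $p$ be as in \eqref{obs} with $|A|\le K$, and set $u(t):=p(T-t)$. Fix $\lambda'\in(\Lambda,\lambda)$ and $b:=2\lambda'+1$. Put $K_j:=2^jK$, $t_0:=T$ and $t_{j+1}:=t_j-K_j^{-1/2}$. All the $t_j$ are positive, because $T\ge4K^{-1/2}$. Since $|Lu|\le K_j|u|$, Lemma \ref{interp} gives, for $K$ large and every $j$,
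$$\|u(t_j)\|_2\le e^{\lambda'K_j^{2/3}}\|u\|_{L^2(q_T)}+e^{-bK_j^{2/3}}\|u(t_{j+1})\|_2.$$
The sequence $\|u(t_j)\|_2$ is bounded, and $\lambda'K_{j+1}^{2/3}-bK_j^{2/3}\le-K_j^{2/3}$. Iterating, we obtain for $K$ large
$$\|u(T)\|_2\le\Big(e^{\lambda'K^{2/3}}+\sum_{j\ge0}e^{-K_j^{2/3}}\Big)\|u\|_{L^2(q_T)}\le e^{\lambda K^{2/3}}\|u\|_{L^2(q_T)}.$$

(ii) Fix $\lambda'\in(\lambda,\Lambda)$. By the definition of $\Phi$, some $\sigma\in\mathcal U$ satisfies $\sigma<-\lambda'$ on a ball compactly contained in $\Omega$. Let $p$ realize $\sigma$. Taking real and imaginary parts, we view $p$ as $\R^N$-valued, with $N$ independent of $K$. It vanishes on $\Sigma_T$ and solves the equation in \eqref{obs} with $A^\top:=-(L^\star p)\,p^\top/|p|^2$, and $|A|\le K$. Finally, $\|p(0)\|_2\ge e^{(\lambda'+o(1))/h}$, whereas $\|p\|_{L^2(q_T)}=e^{o(1)/h}$ because $\sigma=0$ on $\omega$.
\end{proof}

\begin{remark}\label{oneD}
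If $d=1$, the equation reads $16(\Phi')^2\Phi''=1$. Let $\Omega=(0,1)$, $\omega=(a,b)$ and $\kappa:=(9/32)^{2/3}$. The function equal to $\kappa(x^{4/3}-a^{4/3})$ on $[0,a]$ and to $\kappa((1-x)^{4/3}-(1-b)^{4/3})$ on $[b,1]$ solves the equation classically in $\Omega\setminus\ob$. It is $C^1$ at $0$ and $1$, with zero derivative there. Extended by zero on $\omega$, it is therefore $\Phi$, and
$$\Lambda=\big(9\ell^2/32\big)^{2/3},\qquad\ell:=\max(a,1-b).$$
\end{remark}

\section{The weighted fixed point method}\label{sec3}

Nothing in this section is specific to the heat equation. The Dirichlet Laplacian may be replaced by the generator of any strongly continuous semigroup on $L^2(\Omega)$, acting componentwise, with the adjoint generator in $L^\star$. The set $q_T$ may be any measurable subset of $Q_T$. Solutions are mild solutions.

We denote by $P$ the space of scalar solutions $p$ of the backward equation with arbitrary data $L^\star p\in L^2(Q_T)$ and $p(T)\in L^2(\Omega)$.

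\subsection{From observability to a Carleman estimate}

\begin{theorem}\label{th_weight}
Let $K>0$ and $C_\infty(K,T)<C<\infty$. There exists $w\in L^\infty(Q_T)$, $w\ge0$, such that
\begin{equation}\label{Car}
\|p(0)\|_2^2+K^2\int_{Q_T}w\,|p|^2\le\int_{Q_T}w\,|L^\star p|^2+C^2\int_{q_T}|p|^2\qquad\forall p\in P.
\end{equation}
Conversely, if \eqref{Car} holds for some constant $C$ and some nonnegative $w\in L^\infty(Q_T)$, then $C_\infty(K,T)\le C$.
\end{theorem}

\begin{proof}
The converse follows by summing \eqref{Car} over the components of a solution of $|L^\star p|\le K|p|$.

For $N\ge1$ and $p\in P^N$, set
$$e(p):=|L^\star p|^2-K^2|p|^2\in L^1(Q_T),\qquad a(p):=\|p(0)\|_2^2-C^2\|p\|^2_{L^2(q_T)}.$$
We first show that there is $M$, independent of $N$, such that
\begin{equation}\label{robust}
a(p)\le M\int_{Q_T}e(p)_+.
\end{equation}
At each point, project $L^\star p$ onto the ball of radius $K|p|$ in $\R^N$. This gives a decomposition $L^\star p=-A^\top p+R$, with $A$ measurable, $|A|\le K$ and $|R|=(|L^\star p|-K|p|)_+$. In particular $|R|^2\le e(p)_+$.

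Let $\tilde p$ solve $L^\star\tilde p+A^\top\tilde p=0$ with $\tilde p(T)=p(T)$. By Gronwall's lemma, $\sup_t\|p(t)-\tilde p(t)\|_2\le c\|R\|_{L^2(Q_T)}$, with $c$ independent of $N$. Applying \eqref{obs} to $\tilde p$, we get
$$\|p(0)\|_2\le C_\infty\|p\|_{L^2(q_T)}+c\,(1+C_\infty\sqrt T)\,\|R\|_{L^2(Q_T)}.$$
Since $C>C_\infty$, squaring and Young's inequality give \eqref{robust}.

Consider now the following subsets of $L^1(Q_T)\times\R$:
$$\Gamma:=\big\{(e(p),a(p)):\ N\ge1,\ p\in P^N\big\},\qquad\mathcal O:=\Big\{(e,a):\ a>M\int_{Q_T}e_+\Big\}.$$
The maps $e$ and $a$ are quadratic, and they are additive under juxtaposition of components. Hence $\Gamma$ is a \emph{convex} cone; this is where systems of every size are needed. The set $\mathcal O$ is an open convex cone, disjoint from $\Gamma$ by \eqref{robust}. The Hahn--Banach theorem provides $(w,\mu)\in L^\infty(Q_T)\times\R$ such that $\mu a-\int we$ is nonpositive on $\Gamma$ and positive on $\mathcal O$.

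Since $(0,1)\in\mathcal O$, we have $\mu>0$, and we may take $\mu=1$. Positivity on $\mathcal O$ gives $\int we\le M\int e_+$ for every $e$, that is, $0\le w\le M$. The inequality on $\Gamma$ with $N=1$ is \eqref{Car}.
\end{proof}

\subsection{A controllability result with a right hand side}

Let $w$ satisfy \eqref{Car} and put $\rho:=w^{-1/2}$. We denote by $L^2_\rho$ the Hilbert space of functions $z$ which vanish a.e.\ on $\{w=0\}$ and satisfy $\|z\|_\rho^2:=\int_{\{w>0\}}\rho^2|z|^2<\infty$. Since $w$ is bounded, $L^2_\rho$ embeds continuously in $L^2(Q_T)$. We define
$$J(y,f):=\|y\|_\rho^2+C^{-2}\|f\|_{L^2(q_T)}^2.$$

\begin{prop}\label{linear}
Let $u_0\in L^2(\Omega)^N$ and $B\in(L^2_\rho)^N$. Among the pairs $(y,f)\in(L^2_\rho)^N\times L^2(q_T)^N$ such that
$$Ly=f1_{q_T}+B\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(0)=u_0,\qquad y(T)=0,$$
exactly one minimizes $J$. This \emph{minimal pair} depends linearly on $(u_0,B)$ and satisfies
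\begin{equation}\label{gain}
J(y,f)\le\|u_0\|_2^2+K^{-2}\|B\|_\rho^2.
\end{equation}
\end{prop}

\begin{proof}
This is the duality argument of \cite{FI}, with the constants tracked. It suffices to treat $N=1$. Let $l(p):=\int_\Omega u_0\,p(0)+\int_{Q_T}Bp$. The solution $y$ associated with $(u_0,B,f)$ is characterized by
$$\int_{Q_T}y\,L^\star p+\int_\Omega y(T)p(T)=l(p)+\int_{q_T}fp\qquad\forall p\in P.$$
Since $L^\star p$ and $p(T)$ are arbitrary, a pair $(y,f)$ is admissible if and only if
\begin{equation}\label{transp}
\int_{Q_T}y\,L^\star p-\int_{q_T}fp=l(p)\qquad\forall p\in P.
\end{equation}
Let $\mathcal Tp:=(\sqrt w\,L^\star p,\ Cp|_{q_T})\in L^2(\{w>0\})\times L^2(q_T)$. Identity \eqref{transp} says that the scalar product of $(\rho y,-f/C)$ with $\mathcal Tp$ equals $l(p)$. The squared norm of $(\rho y,-f/C)$ is $J(y,f)$. By the Cauchy--Schwarz inequality and \eqref{Car},
$$|l(p)|\le\big(\|u_0\|_2^2+K^{-2}\|B\|_\rho^2\big)^{1/2}\,\|\mathcal Tp\|.$$
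Riesz's theorem in the closure of $\mathcal T(P)$ then gives a solution of \eqref{transp} which is linear in the data and satisfies \eqref{gain}. Any other solution differs from it by a vector orthogonal to $\mathcal T(P)$, and so has a larger norm.
\end{proof}

\section{Convergence of the method}\label{sec4}

We now run the scheme \eqref{picard} from $(y_0,f_0)=(0,0)$, taking for $(y_{k+1},f_{k+1})$ the minimal pair associated with $u_0$ and $B=-g(\cdot,y_k)$.

\begin{prop}\label{contraction}
Let $K>0$, $\vartheta\in(0,1)$ and $C_\infty(K/\vartheta,T)<C<\infty$. Let $w$ be the weight given by Theorem \ref{th_weight} for the parameters $K/\vartheta$ and $C$. For every $N$, every $g$ satisfying \ref{HK} and every $u_0\in L^2(\Omega)^N$, the sequence $(y_k,f_k)$ converges to a pair $(y,f)$ which solves \eqref{NL} with $y(T)=0$. Moreover,
\begin{equation}\label{rate}
J(y-y_k,f-f_k)^{1/2}\le\frac{\vartheta^k}{1-\vartheta}\|u_0\|_2,\qquad\|f\|_{L^2(q_T)}\le C\|u_0\|_2,
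\end{equation}
and the map $u_0\mapsto f$ is $C$-Lipschitz.
\end{prop}

\begin{proof}
By \ref{HK}, the map $z\mapsto g(\cdot,z)$ sends $(L^2_\rho)^N$ into itself and is $K$-Lipschitz there. The sequence is thus well defined. Linearity and \eqref{gain}, with $K/\vartheta$ in place of $K$, give $J(y_1,f_1)\le\|u_0\|_2^2$ and
$$J(y_{k+1}-y_k,f_{k+1}-f_k)\le\vartheta^2\|y_k-y_{k-1}\|_\rho^2,\qquad k\ge1.$$
This proves the convergence and the first estimate in \eqref{rate}. By continuity, $(y,f)$ is the minimal pair for the data $(u_0,-g(\cdot,y))$, so $f$ is a null control for \eqref{NL}. If $(y',f')$ corresponds to another datum $u_0'$, then \eqref{gain} gives
$$(1-\vartheta^2)\|y-y'\|_\rho^2+C^{-2}\|f-f'\|^2_{L^2(q_T)}\le\|u_0-u_0'\|_2^2.$$
This is the Lipschitz bound. The choice $u_0'=0$ gives the second estimate in \eqref{rate}.
\end{proof}

In particular, the worst cost over the class \ref{HK} lies between $C_\infty(K,T)$ and $C_\infty(K',T)$ for every $K'>K$. Combined with Theorem \ref{th_obs}, this leads to our main result.

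\begin{theorem}\label{th_main}
Let $T>0$, let $\Lambda=\max|\Phi|$ with $\Phi$ the solution of \eqref{PDE}, and let $\eps\in(0,\Lambda)$. There exist $\vartheta\in(0,1)$, $N_0\ge1$ and $K_0>0$ such that the following holds for every $K\ge K_0$.
\begin{enumerate}[label=(\roman*)]
\item Set $C:=\exp((\Lambda+\eps)K^{2/3})$. There is a weight $w$, independent of $N$, $g$ and $u_0$, such that for every $N\ge1$, every $g$ satisfying \ref{HK} and every $u_0\in L^2(\Omega)^N$, the controls $f_k$ of \eqref{picard} converge to a null control $f$ of \eqref{NL}, with
$$\|f-f_k\|_{L^2(q_T)}\le\frac{C\,\vartheta^k}{1-\vartheta}\|u_0\|_2,\qquad\|f\|_{L^2(q_T)}\le e^{(\Lambda+\eps)K^{2/3}}\|u_0\|_2.$$
\item For every $N\ge N_0$, there are a linear $g$ satisfying \ref{HK} and a datum $u_0\ne0$ such that every null control of \eqref{NL} satisfies
$$\|f\|_{L^2(q_T)}\ge e^{(\Lambda-\eps)K^{2/3}}\|u_0\|_2.$$
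\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\lambda>\Lambda$ and $\vartheta<1$ with $\lambda\vartheta^{-2/3}<\Lambda+\eps$. By Theorem \ref{th_obs}(i), $C_\infty(K/\vartheta,T)<C$ for $K$ large, and Proposition \ref{contraction} applies.

(ii) Take $A$ and $p$ from the proof of Theorem \ref{th_obs}(ii) with $\lambda=\Lambda-\eps$, completed by zero components if necessary. Let $g(x,t,r):=A(x,t)r$ and $u_0:=p(0)$. Every null control satisfies $\|u_0\|_2^2=-\int_{q_T}f\cdot p$. Hence $\|f\|_{L^2(q_T)}\ge\|u_0\|_2\,\|p(0)\|_2/\|p\|_{L^2(q_T)}$, which is the desired bound.
\end{proof}

In dimension one, we recover the growth condition of \cite{LM} for systems, with an explicit bound on $\beta$ and without H\"older continuity of $g'$.

\begin{coro}\label{superlinear}
Let $\Omega=(0,1)$, $\omega=(a,b)$ with $0<a<b<1$, and $\ell=\max(a,1-b)$. Let $g\in C^1(\R^N;\R^N)$ satisfy $g(0)=0$ and, for some $\alpha\ge0$,
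$$|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|)\quad\forall r\in\R^N,\qquad0<\beta<\frac{32}{9\ell^2}.$$
For every $T>0$ and $u_0\in L^\infty(\Omega)^N$, system \eqref{NL} has a null control with a bounded state. This control is the limit, at a geometric rate, of the scheme \eqref{picard} applied to a truncation of $g$ on an interval $(0,T')\subset(0,T)$, extended by zero after $T'$.
\end{coro}

\begin{proof}
By Remark \ref{oneD}, $\Lambda\beta^{2/3}<1$. Choose $\lambda>\Lambda$ and $\vartheta<1$ with $\gamma:=\lambda(\beta/\vartheta)^{2/3}<1$. For $M$ large, let $g_M$ be the composition of $g$ with the projection onto the ball of radius $M$. It satisfies \ref{HK} with $K:=\alpha+\beta\ln^{3/2}(1+M)$. Set $T':=4K^{-1/2}$, which is less than $\min(T,1)$ for $M$ large.

By Theorem \ref{th_obs}(i) and Proposition \ref{contraction}, the scheme for $g_M$ on $(0,T')$ converges to a controlled pair $(y,f)$ with $\|f\|_{L^2(q_{T'})}\le2e^{\lambda(K/\vartheta)^{2/3}}\|u_0\|_2$. In dimension one, the heat semigroup maps $L^2$ to $L^\infty$ with norm $O(t^{-1/4})$. Duhamel's formula and Gronwall's lemma thus give, with an absolute constant $c$,
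$$\|y\|_{L^\infty(Q_{T'})}\le e^{KT'}\big(\|u_0\|_{L^\infty(\Omega)}+c\|f\|_{L^2(q_{T'})}\big)\le M^{\gamma+o(1)}\qquad\text{as }M\to\infty.$$
For $M$ large this is less than $M$, so that $g_M(y)=g(y)$.
\end{proof}

\section{Comments}\label{sec5}

\paragraph{Small control regions.}
Let $d\ge2$, and let $\omega$ and $\Omega$ be concentric balls of radii $r_0<R$. For a radial function with $\Phi'=-s$, where $s$ is positive and decreasing, the least eigenvalue of the Hessian is $-s/r$. Problem \eqref{PDE} becomes $8s^2(s'+s/r)=-1$ with $s(R)=0$. Its solution is given by $r^3s^3=\frac3{32}(R^4-r^4)$, and it is indeed positive and decreasing on $[r_0,R)$. Therefore
$$\Lambda=\int_{r_0}^R\Big(\frac{3(R^4-r^4)}{32}\Big)^{1/3}\frac{dr}r.$$
This value does not depend on $d\ge2$, and it grows like $\ln(1/r_0)$ as $r_0\to0$. In particular, $\Lambda$ is not controlled by the largest distance to $\omega$, unlike in dimension one.

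\paragraph{The number of components.}
The upper bounds hold for a single equation. The lower bound uses time-dependent couplings between $N(\lambda)$ components, and our construction requires more of them as $\lambda$ approaches $\Lambda$. We do not determine the behaviour of $K^{-2/3}\ln C_N(K,T)$ for a given small $N$. Likewise, the bound on $\beta$ in Corollary \ref{superlinear} is only sufficient. Its proof replaces $g$ by a single Lipschitz constant, and particular scalar nonlinearities allow much more \cite{LB,CEM}.

\paragraph{Finding the weight.}
The weight of Theorem \ref{th_weight} is not given by a formula. However, \eqref{Car} is linear in $w$ and involves neither $g$ nor $u_0$, so finding $w$ is a convex problem to be solved once. Choose $p_1,p_2,\dots$ in $P$ with data dense in $L^2(Q_T)\times L^2(\Omega)$, and let $M$ be the constant of \eqref{robust}. The functions $0\le w\le M$ satisfying \eqref{Car} for $p_1,\dots,p_n$ form a decreasing sequence of closed convex subsets of $L^2(Q_T)$, with non-empty intersection. Their elements of least norm therefore converge in $L^2(Q_T)$ to an admissible weight. We have no rate for this convergence, and we have not studied \eqref{picard} with an approximate weight.

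\paragraph{Other equations.}
Proposition \ref{contraction} uses only Section \ref{sec3}, so it holds in the general setting described there. Whenever $C_\infty(K',T)$ is finite, whatever the method used to prove it, every nonlinearity satisfying \ref{HK} with $K<K'$ can be controlled by a Banach iteration. No compactness and no differentiability are needed. For Lipschitz nonlinearities, this gives a precise form to the expectation, expressed at the end of \cite{LM}, that a good observability estimate should suffice for a constructive proof.

\section{Conclusions}\label{sec6}

For heat systems of arbitrary size with a $K$-Lipschitz nonlinearity vanishing at zero, the worst cost of null controls is $\exp((\Lambda+o(1))K^{2/3})$, and $\Lambda$ is read off from the boundary value problem \eqref{PDE}. The iteration that freezes the nonlinearity as a source term reaches this cost, provided its weight is well chosen. At the exponential scale and over this class, asking for a convergent construction costs nothing.

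Three questions seem natural. The first is the exact constant for a fixed number of components, in particular for $N=1$. The second is whether a nearly optimal weight can be written directly in terms of a regularization of $\Phi$. The third is to find the analogue of \eqref{PDE} for nonlinearities involving $\nabla y$.

\end{document}
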